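# Residual-Driven Geometry Restores Nesterov Acceleration in the Spectral and Infinity Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon and Lion take steps in the spectral and infinity norms, where a classical lower bound forbids Nesterov acceleration on smooth convex losses. We show that the obstruction comes entirely from rapid variation of the Hessian, and we determine its size. Suppose that, in either norm, the Hessian is bounded by $L$ and has modulus of continuity $\omega$. On a ball of radius $R$, with gradient noise of level $\sigma$, the optimal dimension-free error of deterministic methods after $T$ gradient calls is

$$
\Theta\Big(\frac{LR^2}{T^2}+\frac{\omega(R/T)R^2}{T}+\frac{\sigma R}{\sqrt T}\Big),
$$

with universal constants and no logarithms. In particular, a Lipschitz Hessian restores the full $1/T^2$ rate without any Hessian being evaluated. The upper bound is attained by **L**earned-penalty **A**ccelerated **D**escent with **D**ifference-**E**stimated **R**esidual geometry (LADDER), a momentum method that learns its penalty from gradient differences. Under a Lipschitz Hessian, the dimension-free $1/T^2$ rate holds in every $\ell_p$ and Schatten-$p$ norm with $p>1$, and it fails for $p=1$.

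## 1 Introduction

Many modern optimizers combine momentum with steepest descent in a non-Euclidean norm [1]. The AIM framework of Ren et al. [2] describes them by two choices. A residual penalty sets the geometry, and a correction of a tentative point supplies acceleration. Their design table leaves acceleration open for the spectral norm of Muon and the infinity norm of Lion, and later work proposes a spectral residual correction [3]. Behind these proposals is a basic question: can any correction achieve Nesterov's rate [4] in these geometries?

Under smoothness alone, the answer is no. For $p\ge2$, Guzmán and Nemirovski [5] proved a lower bound of order $LR^2/T^{1+2/p}$, up to a logarithm, in high-dimensional $\ell_p$ and Schatten-$p$ spaces. This rate is attained [6, 7]. At $p=\infty$ it equals $1/T$, which is known as the $\ell_\infty$ barrier.

Earlier work passes the barrier in three ways. Area convexity [8] uses the explicit structure of box-simplex games. Second-order methods obtain $1/T^2$ under a Lipschitz Hessian, but they evaluate Hessians [9, 10]. Accelerated adaptive methods obtain $1/T^2$ when one diagonal or one-sided matrix dominates every Hessian [11–13]. Their bounds depend on the trace of that matrix, which can be almost linear in the dimension even when the Hessian is bounded and Lipschitz (Section 3.1).

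We show that a global dominating matrix is unnecessary. An accelerated method travels a short distance, so the Hessians it meets have small total variation. Grothendieck's inequality, applied to their increments, gives one weighted Euclidean norm that dominates them all. This norm depends on the trajectory, so it has to be learned during the run.

The paper makes three contributions:

- We prove that the Hessians along a trajectory have a common dominating weight of dimension-free size. We also give an explicit update that competes with this weight.
- We propose LADDER. For an $M$-Lipschitz Hessian and exact gradients, its error is $O\big((LR^2+MR^3)/T^2\big)$ in all $\ell_p$ and Schatten-$p$ norms with $2<p\le\infty$. To our knowledge, the best previous dimension-free first-order rate on this class was $T^{-1-2/p}$.
- We prove lower bounds that match at $p=\infty$ for every concave modulus $\omega$. We also show that $p=1$ admits no dimension-free acceleration, even on quadratics.

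## 2 Preliminaries

Let $\mathbb S^d$ be the real symmetric $d\times d$ matrices, with the trace inner product and the Schatten norm $\|\cdot\|_p$. We study

$$
\mathcal L_*=\min_{\theta\in\mathcal X}\mathcal L(\theta),\qquad 0\in\mathcal X\subseteq\{\theta\in\mathbb S^d:\|\theta\|_p\le R\},
$$

where $\mathcal X$ is a known closed convex set.

This setting includes $\ell_p^d$, as diagonal matrices. It includes rectangular matrices through $X\mapsto2^{-1/p}\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$, and collections of layers as diagonal blocks. Each embedding is isometric, and the orthogonal projection onto its range is a contraction. Composing a loss with this projection therefore preserves its smoothness bounds.

Until Section 5 we assume $2<p\le\infty$ and define $s\ge1$ by $1/s=1-2/p$. For a bilinear form $H$, let $\|H\|$ be the supremum of $|H(X,Y)|$ over $\|X\|_p,\|Y\|_p\le1$. For $Q\succeq0$, write

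$$
\|W\|_Q^2=\operatorname{tr}(QW^2).
$$

If $Q\succ0$ has eigenvalues $q_a$, the dual norm in its eigenbasis is $\|E\|_{Q,*}^2=\sum_{a,b}2E_{ab}^2/(q_a+q_b)$.

For $p=\infty$ and $\|Z\|_\infty\le1$, we read $\|Z\|_p^p$ as $0$. The Hölder and Young inequalities then give

$$
\operatorname{tr}(QZ^2)\le\operatorname{tr}Q^s+\|Z\|_p^p\qquad(Q\succeq0,\ \|Z\|_p\le1).\tag{1}
$$

We use two published results.

**Noncommutative Grothendieck inequality** (Pisier, Haagerup [14]). If a complex bilinear form on complex $d\times d$ matrices satisfies $|V(X,Y)|\le v\|X\|_\infty\|Y\|_\infty$, then for Hermitian $Y_i$,

$$
\sum_i|V(Y_i,Y_i)|\le2v\Big\|\sum_iY_i^2\Big\|_\infty.\tag{2}
$$

**McCarthy's inequalities** [15]. For $2\le p<\infty$, $s\ge1$ and $A,B\succeq0$,

$$
\Big\|\frac{X+Y}2\Big\|_p^p+\Big\|\frac{X-Y}2\Big\|_p^p\le\frac{\|X\|_p^p+\|Y\|_p^p}2,
\qquad
\operatorname{tr}A^s+\operatorname{tr}B^s\le\operatorname{tr}(A+B)^s.\tag{3}
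$$

## 3 A Framework for Learning the Penalty

We first show that a suitable weight exists in hindsight, and then show how to learn one. All proofs are in Appendix A.

### 3.1 A Common Weight from the Trajectory

A global weight can be very large. On $[-1,1]^d$ with $d\ge3$, consider

$$
\mathcal L(\theta)=\mu^3\log\sum_ie^{\theta_i/\mu},\qquad\mu=1/\log d.
$$

In $\ell_\infty$, its Hessian is bounded by $1$ and is $2$-Lipschitz. At the $i$th unit vector, however, $\partial_{ii}\mathcal L\ge2\mu/9$. Every diagonal matrix dominating all its Hessians therefore has trace at least $2d/(9\log d)$.

A single bilinear form behaves much better.

**Lemma 1 (One form).** *For every symmetric bilinear form $H$ on $\mathbb S^d$, there is $Q\succeq0$ with $\|Q\|_s\le32\|H\|$ and $H(X,X)\le\|X\|_Q^2$ for all $X$.*

Factorizations of this kind for Schatten classes go back to Lust-Piquard [16]. We include a proof with a constant independent of $p$. Since $H$ may be indefinite, the lemma also applies to differences of Hessians.

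**Lemma 2 (A path of forms).** *Let $H_1,\dots,H_K$ be symmetric bilinear forms with $\|H_k\|\le L$ and $\|H_{k+1}-H_k\|\le w$. There is $Q\succeq0$ such that $H_k(X,X)\le\|X\|_Q^2$ for all $k$ and $X$, and*

$$
\|Q\|_s\le64L\,(1+Kw/L)^{1-2/p}.
$$

For $K$ steps of length $O(R/K)$ and a Lipschitz Hessian, $Kw$ stays bounded. Hessian variation along the iterates has also been used to analyze Euclidean quasi-Newton methods [17].

### 3.2 Adaptive Geometry from Gradient Differences

Let $E_1,E_2,\ldots\in\mathbb S^d$ arrive sequentially. In the optimizer they will be gradient differences. Fix an integer $J\ge\log_2d$, start from $B_{j,0}=I$ for $1\le j\le J$, and set

$$
B_{j,k}=B_{j,k-1}+\sum_{i=1}^{j}2^{i(s+1)}E_kB_{i,k-1}^{-1}E_k,
\qquad
P_k=I-\sum_{j=1}^J2^{-j}B_{j,k}^{-1}.\tag{4}
$$

Level $j$ of this ladder records the directions that need weight about $2^{-j}$. The update accumulates second moments, as AdaGrad and Shampoo do [18]. The inner inverse discounts an entry in its row when its column already has enough weight. By construction, $0\prec P_0\preceq P_1\preceq\cdots$.

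**Lemma 3 (Learning the weight).** *For any $E_1,\dots,E_K$ and any $0\prec Q\preceq I$, put $V=\operatorname{tr}Q^s+\sum_k\|E_k\|_{Q,*}^2$. Then*

$$
\sum_{k=1}^K\|E_k\|_{P_k,*}^2\le36V,
\qquad
\operatorname{tr}(P_K/2)^s\le d\,2^{-Js}+36V.
$$

The lemma holds for all $Q$ simultaneously. We may therefore choose $Q$ after the trajectory is known.

## 4 Learned-Penalty Accelerated Descent

### 4.1 Algorithm Design

LADDER is built on the dual-averaging form of Nesterov's method [19]. It uses three ingredients that also appear in AIM: a tentative point, a moving average of gradients, and a correction. It is not an instance of the AIM recursion.

**Momentum and correction.** The gradient at the tentative point $y_k$ updates the momentum $m_k$. A penalized linear subproblem converts $m_k$ into a target $z_k$. The change of target corrects $y_k$ to $\theta_k$.

**Residual-driven geometry.** The gradient difference across the residual $\theta_k-y_k$ is passed to (4). The resulting penalty is

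$$
\psi_k(z)=\|z\|_p^p+\tfrac18\|z\|_{P_k}^2.
$$

**Stages.** The momentum and penalty are reset in stages of doubling length. The distance traveled in each stage is $O(R)$.

Algorithm 1 is written for $R=1$. Rescaling to this case replaces $L$, $\omega(r)$ and $\sigma$ by $LR^2$, $R^2\omega(Rr)$ and $\sigma R$. Each occurrence of $g(\cdot)$ is a fresh gradient call, and

$$
\Lambda_N=L\big(1+N\omega(1/N)/L\big)^{1-2/p}.
$$

> **Algorithm 1: LADDER, with a budget of $T$ gradient calls**
>
> Choose $\theta\in\arg\min_{z\in\mathcal X}\langle g(0),z\rangle$.
>
> For $N=1,2,4,\dots$ with $42N\le T$, run the following stage.
>
> 1. Set $\theta_0=\theta$, $z_0=m_0=0$, $B_{j,0}=I$, and $\rho=2^{23}\Lambda_N/N+\sigma\sqrt N$.
> 2. For $k=1,\dots,7N$, with $\tau_k=1/(N+k)$:
>    - $y_k=(1-\tau_k)\theta_{k-1}+\tau_kz_{k-1}$ and $g_k=g(y_k)$;
>    - $m_k=(1-\tau_k)m_{k-1}+\tau_kg_k$;
>    - $z_k=\arg\min_{z\in\mathcal X}\{\langle m_k,z\rangle+\tau_k\rho\,\psi_{k-1}(z)\}$;
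>    - $\theta_k=y_k+\tau_k(z_k-z_{k-1})$;
>    - apply (4) with $E_k=\big(2g(\theta_k)-g(y_k)-g_k\big)/\rho$.
> 3. Set $\theta=\theta_{7N}$.
>
> Return $\widehat\theta=\theta$.

The subproblem for $z_k$ is convex and does not involve the loss. With exact gradients, the second call at $y_k$ can be omitted.

### 4.2 Convergence Analysis

**Assumption 1 (Convexity and smoothness).** The loss is convex and $C^2$ on $\mathbb S^d$. It satisfies $\|\nabla^2\mathcal L\|\le L$ on $\mathcal X$, where $L>0$.

**Assumption 2 (Hessian modulus).** For a nondecreasing concave function $\omega:[0,\infty)\to[0,2L]$,

$$
\|\nabla^2\mathcal L(\theta)-\nabla^2\mathcal L(\theta')\|\le\omega(\|\theta-\theta'\|_p)\qquad(\theta,\theta'\in\mathcal X).
$$

The choice $\omega\equiv2L$ adds no restriction. An $M$-Lipschitz Hessian corresponds to $\omega(r)=\min\{2L,Mr\}$.

**Assumption 3 (Gradient noise).** There is a possibly unknown $\Sigma\succ0$ with $\|\Sigma\|_s\le1$ such that, conditionally on the past, each error $\varepsilon=g(\theta)-\nabla\mathcal L(\theta)$ has mean zero and $\mathbb E\|\varepsilon\|_{\Sigma,*}^2\le\sigma^2$.

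This is a two-sided version of the noise conditions in [12, 13]. In $\ell_\infty$, it holds when the coordinates have variances at most $\sigma_i^2$ and $\sum_i\sigma_i\le\sigma$, with each $\sigma_i>0$.

**Lemma 4 (Stage bound).** *Under Assumptions 1–3 with $R=1$, every stage satisfies*

$$
\mathbb E[\mathcal L(\theta_{7N})-\mathcal L_*]\le\tfrac18\,\mathbb E[\mathcal L(\theta_0)-\mathcal L_*]+10^5\rho/N.
$$

**Theorem 1 (Dimension-free acceleration).** *There is a universal constant $C$ such that, under Assumptions 1–3, for all $d,T\ge1$ and $2<p\le\infty$,*

$$
\mathbb E\mathcal L(\widehat\theta)-\mathcal L_*
\le C\,\frac{LR^2}{T^2}\Big(1+\frac{T\omega(R/T)}L\Big)^{1-2/p}+C\,\frac{\sigma R}{\sqrt T}.
$$

For $\omega\equiv2L$, the first term is the classical $O(LR^2/T^{1+2/p})$. For an $M$-Lipschitz Hessian, it is $O\big((LR^2+MR^3)/T^2\big)$. In the spectral norm with exact gradients, the number of calls needed for accuracy $\epsilon$ thus falls from $O(\epsilon^{-1})$ to $O(\epsilon^{-1/2})$.

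## 5 Lower Bounds

In this section a method is any deterministic rule that makes $T$ queries of exact values and gradients and then returns a point. Its queries may lie anywhere, and $\mathcal X$ is the ball of radius $R$.

**Theorem 2 (Lower bounds).** *Put $n=T+1$. In each case below, every method has the stated error on some loss satisfying Assumptions 1 and 2 on the whole space. This holds both in $\ell_p^d$ and in $(\mathbb S^d,\|\cdot\|_p)$.*

1. *If $2\le p\le\infty$ and $d\ge n(n+1)$, the error is at least $LR^2/(8n^2)$ on a quadratic.*
2. *If $p=\infty$ and $d\ge n(n+1)$, the error is at least $\omega(R/n)R^2/(432n)$.*
3. *If $p=1$ and $d\ge(n+1)2^n$, the error is at least $LR^2/(12n)$ on a quadratic.*

Concavity gives $\omega(R/n)\ge\omega(R/T)/2$. With noise, an error of order $\sigma R/\sqrt T$ is unavoidable already for linear losses in one variable [20]. Together with Theorems 1 and 2, these facts give the main result.

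**Corollary 1 (Minimax rate).** *In the infinity norm and in the spectral norm, the supremum over dimensions of the minimax error under Assumptions 1–3 is, up to universal constants,*

$$
\frac{LR^2}{T^2}+\frac{\omega(R/T)R^2}{T}+\frac{\sigma R}{\sqrt T}.
$$

Table 1 shows the resulting classification. The upper bounds for $p\le2$ are classical, by conditional gradients at $p=1$ and by Nesterov's method for $1<p\le2$.

**Table 1.** Optimal dimension-free dependence on $T$, with exact gradients and the other parameters fixed.

| $\ell_p$ or Schatten-$p$ geometry | Bounded Hessian | Bounded and Lipschitz Hessian |
|---|---|---|
| $p=1$ | $T^{-1}$ | $T^{-1}$ (Theorem 2) |
| $1<p\le2$ | $T^{-2}$ | $T^{-2}$ is attained |
| $2<p<\infty$ | $T^{-1-2/p}$ | $T^{-2}$ (Theorems 1 and 2) |
| $p=\infty$ (Lion, Muon) | $T^{-1}$ | $T^{-2}$ (Theorems 1 and 2) |

## 6 Conclusion

For convex losses in the spectral and infinity norms, the cost of the geometry is $\omega(R/T)R^2/T$, up to universal constants. When the Hessian is Lipschitz, this cost decays as fast as Nesterov's term, and a momentum method with a learned penalty attains it.

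The results count gradient calls, and the constants are not optimized. They do not establish acceleration for Muon or Lion themselves. Lower bounds for randomized methods and the sharp dependence on $\omega$ for $2<p<\infty$ are not settled here.

## Appendix A. Technical Proofs

### A.1 Proof of Lemma 1

Put $h=\|H\|$. We first show that every finite family in $\mathbb S^d$ satisfies

$$
\sum_iH(X_i,X_i)\le32h\Big\|\sum_iX_i^2\Big\|_{p/2}.\tag{5}
$$

We use a factorization of the type in [21]. By continuity, we may assume that the family contains $\epsilon I$ for some $\epsilon>0$. Write $\mathcal T_SY=SY+YS$, and minimize

$$
\sum_i\langle X_i,\mathcal T_S^{-1}X_i\rangle+2\operatorname{tr}S
$$

over $S\succ0$. The objective is at least $\frac{\epsilon^2}2\operatorname{tr}S^{-1}+2\operatorname{tr}S$, so a minimizer exists. With $Y_i=\mathcal T_S^{-1}X_i$, its optimality condition is $\sum_iY_i^2=I$.

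For $p<\infty$, expanding $X_i=SY_i+Y_iS$ gives

$$
\operatorname{tr}(S^{p-2}X_i^2)=\operatorname{tr}(S^pY_i^2)+2\operatorname{tr}(S^{p-1}Y_iSY_i)+\operatorname{tr}(S^{p-2}Y_iS^2Y_i)\ge\operatorname{tr}(S^pY_i^2).
$$

Summing and applying Hölder's inequality yields $\|S\|_p^2\le\|\sum_iX_i^2\|_{p/2}$. Since $S$ does not depend on $p$, this also holds at $p=\infty$.

The form $(Y,Y')\mapsto H(\mathcal T_SY,\mathcal T_SY')$ is bounded by $4h\|S\|_p^2$ in the spectral norm. Extend it to all real matrices by symmetrizing the arguments, and then complexify it. This increases the bound by a factor of at most $4$. Now (2) gives (5).

Let $\mathcal Q=\{Q\succeq0:\|Q\|_s\le32h\}$. The affine functions

$$
Q\mapsto\sum_i\big[\operatorname{tr}(QX_i^2)-H(X_i,X_i)\big]
$$

form a convex cone. By (5) and Schatten duality, each has a nonnegative maximum on the compact convex set $\mathcal Q$. By the minimax theorem, any finitely many are simultaneously nonnegative somewhere on $\mathcal Q$. Compactness gives one $Q$ that works for all of them. ∎

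### A.2 Proof of Lemma 2

Split the indices into consecutive groups of size $\lfloor L/w\rfloor+1$, the last possibly smaller. Use one group if $w=0$. There are at most $1+Kw/L$ groups.

In group $i$, apply Lemma 1 to the first form and to each successive difference. The norms of these forms sum to at most $2L$. Adding the resulting weights gives $Q_i$ with $\|Q_i\|_s\le64L$ that dominates every form in the group.

Set $Q=(\sum_iQ_i^s)^{1/s}$. Operator monotonicity of $x^{1/s}$ gives $Q\succeq Q_i$ for all $i$. Also, $\operatorname{tr}Q^s\le(1+Kw/L)(64L)^s$. ∎

### A.3 Proof of Lemma 3

Write $\lambda_j=2^{-j}$, and define

$$
F_{j,k}=\lambda_j^{-(s+1)/2}E_k,\qquad
G_{j,k}=F_{j,k}B_{j,k-1}^{-1}F_{j,k},\qquad
c_{j,k}=\log\det(I+B_{j,k-1}^{-1}G_{j,k}).
$$

Then $B_{j,k}=B_{j,k-1}+\sum_{i\le j}G_{i,k}$ and $I\preceq B_{1,k}\preceq\cdots\preceq B_{J,k}$. Both claims will follow from a bound on

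$$
\Gamma=\sum_{j=1}^J\sum_{k=1}^K\lambda_j^sc_{j,k}.
$$

**Step 1: a determinant inequality.** Fix $F\in\mathbb S^d$ and $S\succeq0$. For $A,B\succ0$, let

$$
\phi(A,B)=\log\det(I+A^{-1}FB^{-1}F)
=\log\det\begin{pmatrix}A&F\\-F&B\end{pmatrix}-\log\det A-\log\det B.
$$

This function is symmetric in $A$ and $B$. The inverse of the block matrix has off-diagonal blocks of the form $Z$ and $-Z^\top$. Hence, for $a,b\ge0$,

$$
\partial_a\partial_b\,\phi(B+aS,B+bS)=\operatorname{tr}(Z^\top SZS)\ge0.
$$

Integrating over $[0,1]^2$ and rearranging gives

$$
\phi(B,B)\le2\big[\phi(B,B)-\phi(B+S,B)\big]+\phi(B+S,B+S).\tag{6}
$$

Let $\Psi(B)=\log\det(I+B^{-1}S)$, which is nonnegative and nonincreasing in $B$. The bracket in (6) equals $\Psi(B)-\Psi(B+FB^{-1}F)$. If $B\succeq I$, the last term of (6) is at most $\operatorname{tr}\big[((I+S)^{-1}F)^2\big]$.

**Step 2: the bound on $\Gamma$.** Apply (6) with $B=B_{j,k-1}$, $F=F_{j,k}$ and $S=S_j:=(Q/\lambda_j)^{s+1}$. Its left side is $c_{j,k}$. Since $B_{j,k}\succeq B_{j,k-1}+G_{j,k}$, the bracket is at most $\Psi(B_{j,k-1})-\Psi(B_{j,k})$. Summing gives

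$$
\Gamma\le2\sum_j\lambda_j^s\log\det(I+S_j)+\sum_{k,j}\lambda_j^{-1}\operatorname{tr}\big[((I+S_j)^{-1}E_k)^2\big].\tag{7}
$$

For $x>0$, split the levels according to whether $\lambda_j\ge x$. Using $\log(1+v)\le v$, $\log(1+v^4)\le2v$ and $2\le s+1\le2s$, we obtain

$$
\sum_j\lambda_j^s\log\big(1+(x/\lambda_j)^{s+1}\big)
\le x^s\Big[\sum_{\lambda_j\ge x}\frac x{\lambda_j}+2\sum_{\lambda_j<x}\Big(\frac{\lambda_j}x\Big)^{s/2}\Big]\le9x^s,
$$

$$
\sum_j\frac{\lambda_j^{-1}}{1+(x/\lambda_j)^{s+1}}
\le\sum_{\lambda_j\ge x}\frac1{\lambda_j}+\sum_{\lambda_j<x}\frac{\lambda_j}{x^2}\le\frac4x.
$$

Work in the eigenbasis of $Q$. Apply the first estimate to each eigenvalue, and the second to entry $(a,b)$ with $x=\max\{q_a,q_b\}$. Then (7) yields

$$
\Gamma\le18\operatorname{tr}Q^s+4\sum_k\|E_k\|_{Q,*}^2.\tag{8}
$$

**Step 3: the dual norms.** Fix $k$. Put $A_0=I$, $A_j=B_{j,k}^{-1}$ for $1\le j\le J$, and $A_{J+1}=0$. The matrices $D_j=A_j-A_{j+1}$ satisfy

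$$
D_j\succeq0,\qquad\sum_{j=0}^JD_j=I,\qquad\sum_{j=0}^J\lambda_jD_j=P_k.\tag{9}
$$

Let $A\otimes A'$ denote the map $X\mapsto AXA'$ on all $d\times d$ matrices. The operators

$$
\Delta_j=A_j\otimes A_j-A_{j+1}\otimes A_{j+1}=D_j\otimes A_j+A_{j+1}\otimes D_j
$$

are positive semidefinite and sum to the identity. Each is bounded above both by $A_j\otimes A_j$ and by $D_j\otimes I+I\otimes D_j$. Cauchy–Schwarz therefore gives, for $W\in\mathbb S^d$,

$$
\langle E_k,W\rangle^2
\le\Big(\sum_j\lambda_j^{-1}\langle E_k,\Delta_jE_k\rangle\Big)\Big(\sum_j\lambda_j\langle W,\Delta_jW\rangle\Big)
\le2\|W\|_{P_k}^2\sum_{j=0}^J\lambda_j^{-1}\operatorname{tr}\big[(A_jE_k)^2\big].
$$

The term $j=0$ is at most $\|E_k\|_{Q,*}^2$, because $Q\preceq I$. For $j\ge1$, the inequality $v/(1+v)\le\log(1+v)$ gives

$$
\operatorname{tr}\big[(A_jF_{j,k})^2\big]\le\operatorname{tr}\big[(B_{j,k-1}+G_{j,k})^{-1}G_{j,k}\big]\le c_{j,k}.
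$$

Thus $\|E_k\|_{P_k,*}^2\le2\|E_k\|_{Q,*}^2+2\sum_j\lambda_j^sc_{j,k}$. Summing over $k$ and using (8) proves the first claim.

**Step 4: the size of the weight.** Take $k=K$ in (9), and apply Jensen's inequality on each eigenvector of $P_K$. Since $D_J\preceq I$ and $D_{j-1}\preceq I-A_j$,

$$
\operatorname{tr}(P_K/2)^s\le d\,2^{-Js}+\sum_{j=1}^J\lambda_j^s\operatorname{tr}(I-A_j).
$$

The function $G\mapsto\log\det(I+B^{-1}G)$ is subadditive on positive semidefinite matrices, and it decreases as $B$ increases. Consequently,

$$
\operatorname{tr}(I-A_j)\le\log\det B_{j,K}\le\sum_k\sum_{i\le j}c_{i,k}.
$$

Since $\sum_{j\ge i}\lambda_j^s\le2\lambda_i^s$, we get $\operatorname{tr}(P_K/2)^s\le d\,2^{-Js}+2\Gamma$. Now (8) proves the second claim. ∎

### A.4 Proof of Lemma 4

Fix a minimizer $u$, and put $K=7N$ and $W_k=z_k-z_{k-1}$. All of $y_k,z_k,\theta_k$ lie in $\mathcal X$, so $\|W_k\|_p\le2$. Let $H_k$ be the mean Hessian on the segment $[y_k,\theta_k]$, and define

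$$
b_k=\langle\nabla\mathcal L(\theta_k)-\nabla\mathcal L(y_k),W_k\rangle=\tau_kH_k(W_k,W_k)\ge0.
$$

**Step 1: one iteration.** Write $e_k=\mathcal L(\theta_k)-\mathcal L_*$, and let $\ell_k\le\mathcal L$ be the tangent affine function at $y_k$. Convexity gives $\mathcal L(\theta_k)\le\ell_k(\theta_k)+\tau_kb_k$. Since $\theta_k=(1-\tau_k)\theta_{k-1}+\tau_kz_k$,

$$
(N+k)e_k-(N+k-1)e_{k-1}\le\langle\nabla\mathcal L(y_k),z_k-u\rangle+b_k.
$$

Let $\varepsilon_k$ be the error in $g_k$. Let $\varepsilon_k'$ and $\varepsilon_k''$ be the errors of the two later calls, at $y_k$ and $\theta_k$. Then

$$
\rho E_k=2\tau_kH_kW_k+\nu_k,\qquad\nu_k=2\varepsilon_k''-\varepsilon_k'-\varepsilon_k.\tag{10}
$$

The point $z_{k-1}$ is fixed before $\varepsilon_k$ is drawn, and $W_k$ is fixed before $\varepsilon_k',\varepsilon_k''$ are drawn. Therefore

$$
\mathbb E\langle\varepsilon_k,z_k-u\rangle=\mathbb E\langle\varepsilon_k,W_k\rangle=\mathbb E\big[2b_k-\rho\langle E_k,W_k\rangle\big].
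$$

Summing over $k$ gives

$$
\mathbb E[8Ne_K-Ne_0]\le\mathbb E\sum_k\big[\langle g_k,z_k-u\rangle+\rho\langle E_k,W_k\rangle-b_k\big].\tag{11}
$$

**Step 2: the penalized subproblems.** Set $P_{-1}=P_0$. Since $m_k=\tau_k\sum_{i\le k}g_i$, the point $z_k$ minimizes

$$
\Phi_k(z)=\rho^{-1}\sum_{i\le k}\langle g_i,z\rangle+\psi_{k-1}(z)
$$

over $\mathcal X$. This includes $k=0$, where the minimum is $0$.

By (3), the Bregman divergence of $\|\cdot\|_p^p$ between points differing by $W$ is at least $2\|W/2\|_p^p$. At $p=\infty$ both are zero by convention. Optimality of $z_{k-1}$ and the inequality $\psi_{k-1}\ge\psi_{k-2}$ give

$$
\Phi_k(z_k)\ge\Phi_{k-1}(z_{k-1})+\rho^{-1}\langle g_k,z_k\rangle+\tfrac18\|W_k\|_{P_{k-2}}^2+2\|W_k/2\|_p^p.\tag{12}
$$

Put $\delta_k=(P_k-P_{k-1})/2\succeq0$ and $\Pi=\operatorname{tr}(P_K/2)^s$. By (1),

$$
\tfrac18\|W_k\|_{P_k}^2-\tfrac18\|W_k\|_{P_{k-2}}^2
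=\operatorname{tr}\big[(\delta_k+\delta_{k-1})(W_k/2)^2\big]
\le\operatorname{tr}\delta_k^s+\operatorname{tr}\delta_{k-1}^s+2\|W_k/2\|_p^p.
$$

Moreover, $\sum_k\operatorname{tr}\delta_k^s\le\Pi$ by (3), and $\psi_{K-1}(u)\le2+\Pi$ by (1). Sum (12) and use $\Phi_K(z_K)\le\Phi_K(u)$ to obtain

$$
\rho^{-1}\sum_k\langle g_k,z_k-u\rangle\le2+3\Pi-\tfrac18\sum_k\|W_k\|_{P_k}^2.
$$

We also have $\langle E_k,W_k\rangle\le2\|E_k\|_{P_k,*}^2+\frac18\|W_k\|_{P_k}^2$. Lemma 3 and $d\,2^{-Js}\le1$ now give, on every sample path and for every $0\prec Q\preceq I$,

$$
\sum_k\big[\langle g_k,z_k-u\rangle+\rho\langle E_k,W_k\rangle\big]
\le5\rho+180\rho\Big(\operatorname{tr}Q^s+\sum_k\|E_k\|_{Q,*}^2\Big).\tag{13}
$$

**Step 3: choosing the weight in hindsight.** The segments defining $H_k$ and $H_{k+1}$ both lie within distance $2/N$ of $\theta_k$. Hence

$$
\|H_{k+1}-H_k\|\le\omega(4/N)\le4\omega(1/N).
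$$

Lemma 2 gives a weight $Q_H$ dominating all $H_k$, with $\|Q_H\|_s\le64\cdot28\,\Lambda_N$. Choose

$$
Q=\frac{1440}{\rho N}Q_H+\frac12\Sigma.
$$

Because $\rho N\ge2^{23}\Lambda_N$, we have $\|Q\|_s\le1$. Thus $0\prec Q\preceq I$ and $\operatorname{tr}Q^s\le1$.

Cauchy–Schwarz for the positive semidefinite form $H_k$ gives

$$
\|H_kW_k\|_{Q,*}^2\le\frac{\rho N}{1440}H_k(W_k,W_k).
$$

Using (10), $N\tau_k\le1$ and $Q\succeq\Sigma/2$, we conclude that

$$
\|E_k\|_{Q,*}^2\le\frac{b_k}{180\rho}+\frac4{\rho^2}\|\nu_k\|_{\Sigma,*}^2.
$$

Substitute this into (13). The resulting bound no longer involves $Q$, and its terms $b_k$ cancel those in (11). Finally, $\mathbb E\|\nu_k\|_{\Sigma,*}^2\le16\sigma^2$ and $N\sigma^2\le\rho^2$, so

$$
\mathbb E[8Ne_K-Ne_0]\le185\rho+720\cdot7N\cdot16\sigma^2/\rho\le10^5\rho.
$$

Dividing by $8N$ proves the lemma. ∎

### A.5 Proof of Theorem 1

Take $R=1$. Let $\theta$ be the point chosen before the first stage, and let $\varepsilon$ be the error in $g(0)$. For a minimizer $u$,

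$$
\mathcal L(\theta)-\mathcal L_*\le\langle\nabla\mathcal L(0),\theta-u\rangle+L/2\le2\|\varepsilon\|_{\Sigma,*}+L/2.
$$

The expected initial error is thus at most $L/2+2\sigma$. This proves the theorem for $T<42$.

Otherwise, the last stage has $T/84<N\le T/42$, and the number of calls is $1+21(2N-1)\le T$. Concavity of $\omega$ makes $\Lambda_N$ nondecreasing in $N$. Iterating Lemma 4 gives, for a universal $C'$,

$$
\mathbb E\mathcal L(\widehat\theta)-\mathcal L_*
\le\frac{L/2+2\sigma}{N^3}+C'\sum_{i\ge0}8^{-i}\Big(\frac{4^i\Lambda_T}{N^2}+\frac{2^{i/2}\sigma}{\sqrt N}\Big).
$$

Both series converge, so the right side is $O(\Lambda_T/T^2+\sigma/\sqrt T)$. Rescaling gives the statement for general $R$. ∎

### A.6 Proof of Theorem 2

It suffices to treat $\ell_p^d$, since taking the diagonal is a contraction in every Schatten norm. We use the resisting-oracle argument of [20].

Call $h:\mathbb R^n\to\mathbb R$ a *chain* if $\xi_k=\cdots=\xi_n=0$ implies $\partial_ih(\xi)=0$ for all $i>k$. Our losses have the form $\gamma h(Ux)$, where $U$ has rows $u_1,\dots,u_n$.

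Count the output as query $x_n$. After seeing $x_k$, choose $u_k$ orthogonal to $x_1,\dots,x_k$. Then $(Ux_k)_i=0$ for all $i\ge k$. For a chain, the value and gradient at $x_k$ depend only on $u_1,\dots,u_k$. All answers are therefore consistent with the final loss, and the output satisfies $(Ux_n)_n=0$.

In parts 1 and 2, reserve disjoint blocks of $n+1$ coordinates. Choose $u_k$ on block $k$ with dual norm $1$. Then $\|Ux\|_p\le\|x\|_p$, and every $\xi\in\mathbb R^n$ has a preimage of norm $\|\xi\|_p$.

**Part 1.** Use the classical quadratic chain

$$
h(\xi)=(r-\xi_1)^2+\sum_{i=1}^{n-1}(\xi_i-\xi_{i+1})^2.\tag{14}
$$

It vanishes at $r\mathbf 1$ and is at least $r^2/n$ when $\xi_n=0$. Its Hessian form is at most $8\|v\|_2^2\le8n^{1-2/p}\|v\|_p^2$. Taking $r=Rn^{-1/p}$ and $\gamma=Ln^{2/p-1}/8$ gives error at least $LR^2/(8n^2)$.

**Part 2.** Put $\mu=R/(4n)$ and $\xi_{n+1}=0$, and define the convex function

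$$
h(\xi)=\mu\log\sum_{i=1}^n2^{-i}\exp\Big(\frac{\xi_i-\xi_{i+1}/2}\mu\Big).
$$

For $i\ge2$, the derivative $\partial_ih$ is a positive multiple of

$$
e^{(\xi_i-\xi_{i+1}/2)/\mu}-e^{(\xi_{i-1}-\xi_i/2)/\mu}.
$$

Thus $h$ is a chain. We have $h(-R\mathbf 1)\le-R/2$, whereas $\xi_n=0$ implies $h(\xi)\ge-\mu n\log2\ge-R/4$.

The second and third derivatives of log-sum-exp are a covariance and a third central moment. Their norms in $\ell_\infty$ are at most $1$ and $2$. The map $\xi\mapsto(\xi_i-\xi_{i+1}/2)_i$ has norm at most $3/2$, so

$$
\|\nabla^2h\|\le9n/R,\qquad\|\nabla^3h\|\le108n^2/R^2.
$$

Let $w=\omega(R/n)$ and $\gamma=wR/(108n)$. The Hessian of the loss is bounded by $w/12\le L$. Over a distance $r$, it changes by at most $w\min\{1,nr/R\}$. This is at most $\omega(r)$, by concavity and monotonicity. The error is at least $\gamma R/4=wR^2/(432n)$.

**Part 3.** Use (14) with $r=R$ and $\gamma=L/12$, and choose the rows as follows. Start from $S_0=\{1,\dots,d\}$. Let $u_k$ be an extreme point of

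$$
\{u\in[-1,1]^d:\ \operatorname{supp}u\subseteq S_{k-1},\ u\perp x_1,\dots,x_k\}.
$$

All but at most $k$ of its coordinates in $S_{k-1}$ equal $\pm1$. After changing its sign if necessary, the set $S_k=\{i:(u_k)_i=1\}$ has at least $(|S_{k-1}|-n)/2$ elements. Hence $|S_n|+n\ge(d+n)/2^n\ge n+1$, and $S_n$ is nonempty.

Some column of $U$ therefore equals $\mathbf 1$, so the loss vanishes at a point of $\ell_1$ norm $R$. Every column has the form $(1,\dots,1,v,0,\dots,0)$ with $|v|\le1$, where either run may be empty. On such a vector, the Hessian form of (14) is at most $2(1+4+1)=12$. By convexity of this form, the loss has Hessian norm at most $L$ in $\ell_1$. The error is at least $\gamma R^2/n=LR^2/(12n)$. ∎
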